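# The cost of omitting root, leaf, or lastsibling from monadic datalog on unranked trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frochaux and Schweikardt showed that monadic datalog on finite unranked trees loses expressive power when the root, leaf, or lastsibling relation is omitted. This note determines the cost of omitting one of these relations from a unary query that can be expressed without it. If all other relations of their extended schemas remain available, including the descendant relation, then the worst-case size grows from $m$ atoms to $2^{2^{\Theta(m)}}$. This holds over a fixed nine-letter alphabet, for all three relations on ordered trees and for root and leaf on unordered trees. If the descendant relation is unavailable on both sides, the cost is singly exponential.

## 1 Introduction

Gottlob and Koch [10] proved that monadic datalog defines exactly the unary MSO queries on ordered unranked trees. Their representation of trees contains three unary relations besides the labels: root, leaf, and lastsibling. We call these *markers*. Frochaux and Schweikardt [8, Observations 3.4 and 3.7] showed that no marker can be omitted without loss of expressive power, on ordered or unordered trees, even in the presence of the child and descendant relations. Each of their separating queries fails to be preserved under homomorphisms of the smaller schema.

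We ask how much of this separation remains for queries that *are* preserved. In terms of expressive power nothing remains: every such query can be rewritten without the marker, with at most doubly exponential growth (Theorem 3.4). Our main result is that this growth is unavoidable (Theorem 4.1). For each marker there are queries with $O(n)$ atoms, over a fixed alphabet, that can be expressed without any marker, but for which every program avoiding that one marker has at least
$$2^{2^{n-1}-2n-2}$$
atoms. The bound is unconditional, and the large program may still use the descendant relation and the other markers.

The closest earlier results concern the binary relations. Gottlob, Koch, and Schulz [11] proved an exponential lower bound for rewriting conjunctive queries on trees into unions of acyclic ones. Frochaux, Grohe, and Schweikardt [7] eliminated the descendant relation from monadic datalog at singly exponential cost. Containment is EXPTIME-complete without that relation [7] and 2EXPTIME-complete with it [9], whether or not markers are present. Grohe and Schweikardt [12] compared the succinctness of monadic datalog with that of other logics on trees. Feder and Vardi [6] removed negation and inequality from datalog queries preserved under homomorphisms of arbitrary finite structures, and Dawar et al. [4] proved non-elementary size bounds for first-order preservation on trees. We know of no earlier superpolynomial lower bound for omitting a marker.

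Our small program compares addresses by a variant of the navigation gadgets of Björklund, Martens, and Schwentick [2], which were also used in [9]. The query is made monotone by the idea behind slice functions [1], applied to the multiset order [5]. The upper bound adapts the usual simulation of two-way alternating automata by nondeterministic ones [3, 13].

Section 2 introduces the notation. Sections 3 and 4 prove the upper and the lower bound. Section 5 shows that the cost is at most singly exponential in the absence of the descendant relation, and also when the omitted relation is the sibling relation of [8].

## 2 Preliminaries

### 2.1 Trees

Trees are finite and unranked, and each node carries one label from a fixed finite alphabet $\Sigma$. All schemas contain the unary relations $\mathbf{label}_\alpha$ for $\alpha\in\Sigma$. We treat the ordered and the unordered case together, using a *basic schema* $\tau_b$ and a *full schema* $\tau'$.

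| | $\tau_b$, besides the labels | $\tau'\setminus\tau_b$ |
|---|---|---|
| ordered | $\mathbf{fc},\ \mathbf{ns}$ | $\mathbf{child},\ \mathbf{desc},\ \mathbf{root},\ \mathbf{leaf},\ \mathbf{ls}$ |
| unordered | $\mathbf{child},\ \mathbf{sib}$ | $\mathbf{desc},\ \mathbf{root},\ \mathbf{leaf}$ |

The atoms $\mathbf{fc}(u,v)$, $\mathbf{ns}(u,v)$, $\mathbf{child}(u,v)$, and $\mathbf{desc}(u,v)$ say that $v$ is the first child, the next sibling, a child, and a proper descendant of $u$, respectively. The atom $\mathbf{sib}(u,v)$ says that $u$ and $v$ are distinct children of one node, and $\mathbf{ls}(v)$ says that $v$ is the last child of its parent. The full schemas are $\tau'_o$ and $\tau'_u$ of [8]. The markers are $\mathbf{root}$, $\mathbf{leaf}$, and, on ordered trees, $\mathbf{ls}$.

A *$\tau$-homomorphism* is a map between two trees that preserves all relations in $\tau$. Every $\tau_b$-homomorphism preserves $\mathbf{child}$ and $\mathbf{desc}$, and maps distinct siblings to distinct siblings.

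### 2.2 Monadic Datalog

A program of schema $\tau$ is a finite set of rules $P(x)\leftarrow b_1,\dots,b_j$, where $x$ occurs in the body. Predicates outside $\tau$ are unary and are called *intensional*. Only these occur in heads. A *query* $Q$ is a program with a designated intensional predicate, and $Q(T)$ is the set of nodes satisfying that predicate in the least fixpoint on $T$. Queries are *equivalent* if they agree on all trees.

The *size* of a query is its number of atom occurrences. Up to a logarithmic factor, this is the string length used in [8]. A query of size $m$ has at most $m$ rules, at most $m$ intensional predicates, and at most $2m$ variables per rule.

A query $Q$ is *$\tau$-preserved* if $h(Q(T))\subseteq Q(T')$ for every $\tau$-homomorphism $h:T\to T'$.

**Fact 2.1** (Folklore, see [8]). *Every query of schema $\tau$ is $\tau$-preserved.* ⌟

## 3 An Upper Bound for Omitting Markers

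### 3.1 Local Programs

The *successors* of a node are its children in the unordered case. In the ordered case they are its first child and its next sibling, where these exist. Let $T_u$ be the set of nodes reachable from $u$ by zero or more successor steps.

A rule is *local* if it has a variable $z$, the *centre*, with the following properties.

- Every other variable $y$ is joined to $z$ by one *successor atom*: $\mathbf{child}(z,y)$ in the unordered case, and $\mathbf{fc}(z,y)$ or $\mathbf{ns}(z,y)$ in the ordered case.
- Every such $y$ occurs in exactly one unary atom of the rule, head included, and this atom is intensional.
- All remaining binary atoms are $\mathbf{sib}$-atoms between distinct variables other than $z$.

A query is local if all its rules are.

**Lemma 3.1.** *Every query of schema $\tau'$ and size $m$ is equivalent to a local query of size $2^{O(m\log m)}$ with $2^{O(m)}$ intensional predicates and at most $2m+1$ variables per rule.*

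*Proof.* The *position at $u$* of a node $w\in T_u$ is *here* if $w=u$, *right* if $w$ is a later sibling of $u$ in an ordered tree, and *deep* otherwise. Let $y$ be a successor of $z$ and let $w\in T_y$.

1. If $y$ is a child of $z$, then $w$ is deep at $z$ and $\mathbf{desc}(z,w)$ holds. Moreover, $\mathbf{child}(z,w)$ holds iff $w$ is not deep at $y$, and in the ordered case $\mathbf{fc}(z,w)$ holds iff $w=y$.
2. If $y$ is the next sibling of $z$, then $w$ is deep at $z$ if it is deep at $y$, and right otherwise. Moreover, $\mathbf{ns}(z,w)$ holds iff $w=y$.
3. No other atoms connect $z$ and $w$. For another successor $y'$ of $z$, the only atoms connecting $T_y$ and $T_{y'}$ are the $\mathbf{sib}$-atoms between $y$ and $y'$ in the unordered case.

Fix a rule $r$. A *profile* is a partial map $\pi$ from the variables of $r$ to positions. A *realisation* of $\pi$ at $u$ maps $\operatorname{dom}\pi$ into $T_u$ with the prescribed positions, and satisfies all body atoms on $\operatorname{dom}\pi$ in the least fixpoint of the given program.

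A *split* of $\pi$ consists of a set $H$ of variables and non-empty profiles $\pi_1,\dots,\pi_j$, assigned to distinct successors $y_1,\dots,y_j$ of specified kinds. We require that $H$ and the sets $\operatorname{dom}\pi_i$ partition $\operatorname{dom}\pi$. We also require that, according to 1–3, placing $H$ at $z$ and each $\pi_i$ at $y_i$ gives the positions $\pi$ at $z$ and satisfies every binary body atom on $\operatorname{dom}\pi$ that does not lie within a single $\operatorname{dom}\pi_i$.

Let $\mathit{Node}$ hold everywhere. For a split, let $\sigma$ consist of $\mathit{Node}(z)$, the successor atoms for $y_1,\dots,y_j$, all $\mathbf{sib}$-atoms between them in the unordered case, and the unary body atoms of the variables in $H$, applied to $z$. Replace $r$ by the following rules, for all profiles and splits:
$$
\begin{aligned}
\mathit{In}_\pi(z)&\leftarrow\sigma,\ \mathit{In}_{\pi_1}(y_1),\dots,\mathit{In}_{\pi_j}(y_j)\\
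\mathit{Out}_{\pi_i}(y_i)&\leftarrow\sigma,\ \mathit{Out}_\pi(z),\ \big(\mathit{In}_{\pi_l}(y_l)\big)_{l\ne i}\\
\mathit{Out}_\pi(z)&\leftarrow \mathit{Node}(z)&&\text{if $\pi$ is total}\\
P(z)&\leftarrow \mathit{In}_\pi(z),\ \mathit{Out}_\pi(z)&&\text{if $r$ has head $P(x)$ and $\pi(x)=\textit{here}$.}
\end{aligned}
$$

By induction on derivations, $\mathit{In}_\pi(u)$ implies that $\pi$ has a realisation at $u$, and $\mathit{Out}_\pi(u)$ implies that every such realisation extends to a valuation satisfying the body of $r$. Hence the new rules are sound.

Conversely, take a valuation satisfying the body of $r$, and let $\pi_u$ be the profile of its part inside $T_u$. For all $u$ with $\pi_u$ non-empty, we derive $\mathit{In}_{\pi_u}(u)$ bottom-up and $\mathit{Out}_{\pi_u}(u)$ top-down. This yields the head.

Each rule has at most $4^{2m}$ profiles and $2^{O(m\log m)}$ splits, which gives the bounds. ∎

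**Lemma 3.2.** *Let $L$ be a local query with $p$ intensional predicates and at most $k$ variables per rule, and let $v\in L(T)$. Then there is a tree $T^0$ with $v\in L(T^0)$ such that all $\tau'$-atoms of $T^0$ hold in $T$ and every node of $T^0$ has at most $d:=kp+2$ successors.*

*Proof.* In the ordered case take $T^0=T$. In the unordered case, list the intensional facts on $T$ in an order of derivation. Keep the root. For every kept node, keep

- for each intensional $P$, the first $k$ children at which $P$ is derived, or all of them if there are fewer;
- the child leading to $v$, if there is one;
- at least one child, unless the node is a leaf.

The resulting tree $T^0$ is an induced substructure of $T$. We show by induction along the list that every fact at a kept node is derivable in $T^0$. In the rule application deriving it, the centre is mapped to a kept node. Suppose that a variable $y$ with body atom $P(y)$ is mapped to a deleted child. Then $P$ was derived earlier at $k$ kept children, and we move $y$ to one of them that no other variable uses. Repeating this gives an application inside $T^0$. ∎

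### 3.2 Preserved Queries

**Lemma 3.3.** *Let $\tau_b\subseteq\tau\subseteq\tau'$ and let $L,p,k$ be as in Lemma 3.2. One can construct a query $L^\tau$ of schema $\tau$ and size $2^{O(kp^3)}$ that is equivalent to $L$ whenever $L$ is $\tau$-preserved.*

*Proof.* The *star* of a node $z$ consists of $z$ and its successors, with the successor atoms, the $\mathbf{sib}$-atoms between the successors in the unordered case, and the unary $\tau'$-atoms of $z$. A *state* is a list of distinct intensional predicates, each marked *own* or *inherited*.

A *tile* is the isomorphism type of a star with successors $y_1,\dots,y_j$, where $j\le d$, together with states $s$ for $z$ and $s_i$ for $y_i$. We require that the listed facts have a linear order, compatible with all the lists, in which every own fact of $z$ and every inherited fact of a $y_i$ follows by one rule of $L$ from earlier facts and the atoms of the star. If $z$ satisfies $\mathbf{root}$, we speak of a *root tile* and also require that $z$ has no inherited facts.

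For a tile $\theta$, let $\theta_\tau$ be the conjunction of the $\tau$-atoms of its star. Let $\varphi_\theta$ be $\theta_\tau$ for a root tile, and $\theta_\tau,\mathit{Up}_s(z)$ otherwise. The query $L^\tau$ has query predicate $\mathit{Ans}$ and the rules
$$
\begin{aligned}
\mathit{Down}_s(z)&\leftarrow\theta_\tau,\ \big(\mathit{Down}_{s_l}(y_l)\big)_{l}&&\text{if $\theta$ is not a root tile}\\
\mathit{Up}_{s_i}(y_i)&\leftarrow\varphi_\theta,\ \big(\mathit{Down}_{s_l}(y_l)\big)_{l\neq i}\\
\mathit{Ans}(z)&\leftarrow\varphi_\theta,\ \big(\mathit{Down}_{s_l}(y_l)\big)_{l}&&\text{if $s$ lists the query predicate of $L$.}
\end{aligned}
$$
There are at most $(2p+1)^p$ states, and hence $2^{O(kp^3)}$ tiles.

Let $v\in L(T)$ and take $T^0$ from Lemma 3.2. List the facts at each node of $T^0$ in order of derivation. Mark a fact *own* if it was derived with the centre mapped to that node, and *inherited* otherwise. Every star becomes a tile. So $v\in L^\tau(T^0)$, and therefore $v\in L^\tau(T)$.

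Conversely, consider a derivation tree for $\mathit{Ans}(v)$ on $T$. Gluing fresh copies of its tiles gives a tree $T^0$, a node $v_0$ whose state lists the query predicate of $L$, and a map $h:T^0\to T$ with $h(v_0)=v$. Each node of $T^0$ is the centre of exactly one tile, and its markers are those specified by that tile. Thus $h$ preserves $\tau_b$ and the markers in $\tau$, so it is a $\tau$-homomorphism.

If we add the tiles from the root downwards, each new tile meets the earlier ones only in its centre, where their orders agree. Hence all these orders extend to a single linear order. This order is a derivation of all listed facts by $L$ on $T^0$. So $v_0\in L(T^0)$, and preservation gives $v\in L(T)$. ∎

Fact 2.1 and Lemmas 3.1 and 3.3 now give the following.

**Theorem 3.4.** *Let $\tau_b\subseteq\tau\subseteq\tau'$. For a query $Q$ of schema $\tau'$ and size $m$, the following are equivalent.*

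*(a) $Q$ is $\tau$-preserved.*

*(b) $Q$ is equivalent to a query of schema $\tau$.*

*(c) $Q$ is equivalent to a query of schema $\tau$ and size $2^{2^{O(m)}}$.* ⌟

These conditions are decidable, since $Q$ can be tested for equivalence with $L^\tau$ by [8].

## 4 A Matching Lower Bound

From now on let
$$\Sigma=\{0,\,1,\,a,\,b,\,c,\,\mathsf{tick},\,\mathsf{sep},\,\mathsf{top},\,\mathsf{flag}\}.$$

**Theorem 4.1.** *Consider ordered or unordered $\Sigma$-labeled trees, and let $\mathbf{rel}$ be a marker. For every $n\ge2$ there is a query $Q_n$ of schema $\tau_b\cup\{\mathbf{child},\mathbf{desc},\mathbf{rel}\}$ and size $O(n)$ such that*

*(a) $Q_n$ is equivalent to a query of schema $\tau_b$, and*

*(b) every query of schema $\tau'\setminus\{\mathbf{rel}\}$ equivalent to $Q_n$ has size at least $2^{2^{n-1}-2n-2}$.*

The proof takes up this section. The program $Q_n$ uses the marker to compute a clock value of $2^n$ bits and passes it down the tree. Extending the tree advances the clock through doubly exponentially many values. Without the marker, each intensional fact can change only once during this process. The main difficulty is that a program using $\mathbf{desc}$ can also exchange information between distant nodes.

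### 4.1 The Query

Put $B:=2^n$. A tree has a *clash* if two siblings have the same label or a non-root node is labeled $\mathsf{top}$. The definitions below refer to trees without a clash.

**Ticks.** A *tick* is a node labeled $\mathsf{tick}$.

- If $\mathbf{rel}=\mathbf{root}$, every tick is *on* and every node is *ready*.
- Otherwise, a tick with a $\mathsf{flag}$-labeled child $w$ is *off* if $\mathbf{rel}(w)$ holds, and *on* if it does not. A node $v$ is *ready* if the root is labeled $\mathsf{top}$ and every tick at or above $v$ has a $\mathsf{flag}$-labeled child.

Let $\mathit{num}(v)$ be the sum of $2^{i-1}$ over those $i\in\{1,\dots,n\}$ for which the $i$-th ancestor of $v$ exists and is labeled $1$. Let $M(v)$ be the maximum of $\mathit{num}(u)$ over all ticks $u$ at or above $v$ that are on, or $0$ if there are none. A tick $v$ is a *record* if it is on and $\mathit{num}(v)=M(v)$.

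**Stations.** Encode the bit $0$ by $ab$ and the bit $1$ by $ba$. For a bit string $\omega$, let $v[\omega]$ be the node reached from $v$ by the downward path whose labels spell the code of $\omega$, if it exists. For $|\omega|=n$, the $c$-labeled child of $v[\omega]$ is the *cell* of $v$ with *address* $\omega$. We read addresses as numbers in $\{0,\dots,B-1\}$, most significant bit first.

A *station* is a ready node that has a label in $\{0,1,\mathsf{tick},\mathsf{sep}\}$, at least $n$ proper ancestors, and all $B$ cells. For a station $v$, let $A_v$ be the set of addresses whose cell has no child labeled $0$.

**Clock values.** For multisets $X,Y$ of addresses, write $X<Y$ if $X$ has the smaller multiplicity at the largest address where they differ. This is a linear order, and $X\subseteq Y$ implies $X\le Y$. For a station $v$ with parent $u$ define the multiset
$$
X_v:=\begin{cases}
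\{M(v)\}&\text{if $u$ is not a station,}\\
X_u+\{M(v)\}&\text{if $u$ is a station and $v$ is a record,}\\
X_u&\text{otherwise.}
\end{cases}
$$
By induction, the largest element of $X_v$ is $M(v)$.

The query $q_n$ selects all nodes of a tree with a clash. In any other tree it selects the stations $v$ for which

- **(i)** $A_v<X_v$, or
- **(ii)** $A_v\subseteq X_v$, and $v$ has a proper ancestor $u$ such that all nodes on the path from $u$ to $v$, endpoints included, are stations not labeled $\mathsf{sep}$, and $A_u\subseteq X_u$.

**Lemma 4.2.** *The query $q_n$ is $\tau_b$-preserved.*

*Proof.* Let $h:T\to T'$ be a $\tau_b$-homomorphism. A clash in $T$ gives a clash in $T'$, so we may assume that neither tree has one. A root labeled $\mathsf{top}$ is then mapped to the root. Hence ready nodes are mapped to ready nodes. Ticks that are on remain on, since having a child or a next sibling is preserved.

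It follows that $\mathit{num}(hv)\ge \mathit{num}(v)$ and $M(hv)\ge M(v)$ for all $v$. If $v$ is a station, then so is $hv$, with $\mathit{num}(hv)=\mathit{num}(v)$ and $A_{hv}\subseteq A_v$.

Let $v_1,\dots,v_j=v$ be the maximal downward path of stations ending in a selected node $v$. Write $X_i:=X_{v_i}$ and $X'_i:=X_{hv_i}$. We claim that $X_i\le X'_i$ for all $i$, and that a strict inequality at $i-1$ remains strict at $i$.

We have $X_1\le X_1'$ because $X'_1$ contains $M(hv_1)\ge M(v_1)$. For $i\ge2$ there are three cases.

- Both or neither of $v_i,hv_i$ are records. Then the same element, or no element, is added on both sides.
- Only $hv_i$ is a record. Then $X_i=X_{i-1}\le X'_{i-1}<X'_i$.
- Only $v_i$ is a record. As $hv_i$ is on, we get $\max X_i=\mathit{num}(v_i)<M(hv_i)=\max X'_i$, so $X_i<X'_i$.

This proves the claim. If $v$ satisfies (i), so does $hv$. Suppose that $v$ satisfies (ii). If $X_j<X'_j$, then $A_{hv}\le A_v\le X_j<X'_j$, and $hv$ satisfies (i). Otherwise $X_i=X'_i$ for all $i$, and $hv$ satisfies (ii). ∎

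### 4.2 A Small Program

**Lemma 4.3.** *The query $q_n$ is defined by a query $Q_n$ of schema $\tau_b\cup\{\mathbf{child},\mathbf{desc},\mathbf{rel}\}$ and size $O(n)$.*

*Proof.* Constantly many rules detect a clash, using $\mathbf{sib}$ or recursion along $\mathbf{ns}$, and then select all nodes. The remaining rules only have to be correct on trees without a clash. Below, $i$ ranges over $1,\dots,n$ and $\epsilon$ over $\{0,1\}$. We write $\mathbf{child}^j(x,y)$ for a path of $j$ child atoms. We write $\mathit{step}_\epsilon(x,y)$ for the four atoms saying $y=x[\epsilon]$, and $\mathit{end}(x,y)$ for $\mathbf{child}(x,y),\mathbf{label}_c(y)$.

*Step 1: the numbers $M(v)$.* Constantly many rules define $\mathit{Ready}$. At ready nodes, both the property of being a tick that is on and its negation are definable; the negation uses $\mathbf{rel}$ if $\mathbf{rel}\ne\mathbf{root}$.

At the root, $\mathit{num}=M=0$. The root is recognised by $\mathbf{root}$ or by the label $\mathsf{top}$. For a child $v$ of $u$, a Boolean circuit with $O(n)$ gates computes $\mathit{num}(v)$, $M(v)$, and whether $v$ is a record. Its inputs are $\mathit{num}(u)$, $M(u)$, whether $u$ is labeled $1$, and whether $v$ is a tick that is on.

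We evaluate this circuit at each ready non-root node, with two predicates per gate, one for each truth value. With $O(n)$ atoms we obtain a predicate $\mathit{Rec}$ for records, and predicates $M_{i,\epsilon}(v)$ saying that the $i$-th most significant bit of $M(v)$ is $\epsilon$.

*Step 2: stations and cells.* Add the rules
$$
\begin{aligned}
\mathit{Full}_n(x)&\leftarrow \mathit{end}(x,y)\\
\mathit{Full}_{i-1}(x)&\leftarrow \mathit{step}_0(x,y),\ \mathit{step}_1(x,y'),\ \mathit{Full}_i(y),\ \mathit{Full}_i(y')\\
\mathit{St}(v)&\leftarrow \mathit{Ready}(v),\ \mathbf{label}_\alpha(v),\ \mathit{Full}_0(v),\ \mathbf{child}^n(w,v)
\end{aligned}
$$
for $\alpha\in\{0,1,\mathsf{tick},\mathsf{sep}\}$. With $\mathit{Lev}_0$ and $\mathit{Cur}_0$ standing for $\mathit{St}$, add
$$
\begin{aligned}
\mathit{Lev}_i(y)&\leftarrow \mathit{Lev}_{i-1}(x),\ \mathit{step}_\epsilon(x,y)
&\mathit{Cell}(y)&\leftarrow \mathit{Lev}_n(x),\ \mathit{end}(x,y)\\
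\mathit{Cur}_i(y)&\leftarrow \mathit{Cur}_{i-1}(x),\ \mathit{step}_\epsilon(x,y),\ M_{i,\epsilon}(y)
&\mathit{Cur}(y)&\leftarrow \mathit{Cur}_n(x),\ \mathit{end}(x,y)\\
\mathit{Ok}_{i,\epsilon}(y)&\leftarrow \mathit{Lev}_{i-1}(x),\ \mathit{step}_\epsilon(x,y)
&\mathit{Ok}_{i,\epsilon}(v)&\leftarrow \mathit{St}(v).
\end{aligned}
$$
Then $\mathit{St}$ defines the stations and $\mathit{Cell}$ their cells. Since $M$ is constant on the path from a station $v$ to each of its cells, $\mathit{Cur}$ marks the cell of $v$ with address $M(v)$.

*Step 3: equal addresses.* We define a conjunction $\mathit{Same}(x,y,v)$ of $O(n)$ atoms. It begins with
$$\mathit{Cell}(x),\ \mathit{Cell}(y),\ \mathbf{child}(u,v),\ \mathbf{child}^{2n+1}(u,x),\ \mathbf{child}^{2n+1}(v,y).$$
So $y$ is a cell of the station $v$, and $x$ is a cell of its parent station $u$. For each $i$ add $\mathbf{child}^3(u,g_i)$. For each pair $(i,\epsilon)$ add, with fresh variables $o,w,w',z,z'$,
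$$
\begin{gathered}
\mathbf{desc}(u,o),\ \mathbf{desc}(o,g_i),\ \mathbf{label}_{\lambda_\epsilon}(o),\ \mathbf{child}^2(w,o),\ \mathbf{child}(w,w'),\\
\mathbf{desc}(w,z),\ \mathbf{desc}(z,x),\ \mathit{Ok}_{i,\epsilon}(z),\qquad
\mathbf{desc}(w',z'),\ \mathbf{desc}(z',y),\ \mathit{Ok}_{i,\epsilon}(z'),
\end{gathered}
$$
where $\lambda_0=b$ and $\lambda_1=a$. We claim that the atoms for $i$ are satisfiable iff the addresses of $x$ and $y$ agree in bit $i$.

Suppose that they are satisfied. The two nodes strictly between $u$ and $g_i$ carry the labels $a$ and $b$ in some order. So for one value of $\epsilon$, the node $o$ is a grandchild of $u$. For this value, $w=u$. Also $w'=v$, because $w'$ is a child of $u$ and an ancestor of $y$. Thus $z$ lies strictly between $u$ and $x$, and $z'$ lies strictly between $v$ and $y$. Neither is a station, so $\mathit{Ok}_{i,\epsilon}$ forces bit $i$ of both addresses to be $\epsilon$.

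Conversely, let both bits be $\epsilon$, and take for $g_i$ a child of $u[\epsilon]$. For $\epsilon$, choose $o=u[\epsilon]$, $w=u$, and $w'=v$. Let $z$ and $z'$ be the nodes $2i$ steps below $u$ and $v$ on the paths to $x$ and $y$. For $1-\epsilon$, let $o$ be the parent of $u[\epsilon]$ and $w$ the parent of $u$, and put $w'=z=u$ and $z'=v$. All atoms hold, which proves the claim.

*Step 4: clock values.* Add
$$
\begin{aligned}
\mathit{One}(y)&\leftarrow \mathit{Cur}(y)\\
\mathit{One}(y)&\leftarrow \mathit{One}(x),\ \mathit{Same}(x,y,v)\\
\mathit{Two}(y)&\leftarrow \mathit{Two}(x),\ \mathit{Same}(x,y,v)\\
\mathit{Two}(y)&\leftarrow \mathit{One}(x),\ \mathit{Same}(x,y,v),\ \mathit{Cur}(y),\ \mathit{Rec}(v).
\end{aligned}
$$
By induction on the depth of $v$, a cell of $v$ satisfies $\mathit{One}$ (respectively $\mathit{Two}$) iff its address occurs at least once (respectively twice) in $X_v$. The first rule is correct for non-records too, because $M(v)$ always belongs to $X_v$.

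*Step 5: comparisons.* Add
$$
\begin{aligned}
\mathit{Zero}(y)&\leftarrow \mathit{Cell}(y),\ \mathbf{child}(y,z),\ \mathbf{label}_0(z)\\
\mathit{Le}_n(x)&\leftarrow \mathit{end}(x,y),\ \mathit{Zero}(y)\\
\mathit{Le}_n(x)&\leftarrow \mathit{end}(x,y),\ \mathit{One}(y)\\
\mathit{Lt}_n(x)&\leftarrow \mathit{end}(x,y),\ \mathit{Zero}(y),\ \mathit{One}(y)\\
\mathit{Lt}_n(x)&\leftarrow \mathit{end}(x,y),\ \mathit{Two}(y)\\
\mathit{Le}_{i-1}(x)&\leftarrow \mathit{step}_0(x,y),\ \mathit{step}_1(x,y'),\ \mathit{Le}_i(y),\ \mathit{Le}_i(y')\\
\mathit{Lt}_{i-1}(x)&\leftarrow \mathit{step}_1(x,y'),\ \mathit{Lt}_i(y')\\
\mathit{Lt}_{i-1}(x)&\leftarrow \mathit{step}_0(x,y),\ \mathit{step}_1(x,y'),\ \mathit{Lt}_i(y),\ \mathit{Le}_i(y').
\end{aligned}
$$
At a node $v[\omega]$ with $|\omega|=j$, the predicates $\mathit{Le}_j$ and $\mathit{Lt}_j$ express $A_v\subseteq X_v$ and $A_v<X_v$, restricted to addresses with prefix $\omega$. Finally, let $\mathit{Inner}$ define the stations not labeled $\mathsf{sep}$, and add
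$$
\begin{aligned}
\mathit{Seen}(v)&\leftarrow \mathit{Inner}(u),\ \mathit{Le}_0(u),\ \mathbf{child}(u,v),\ \mathit{Inner}(v)\\
\mathit{Seen}(v)&\leftarrow \mathit{Seen}(u),\ \mathbf{child}(u,v),\ \mathit{Inner}(v)\\
\mathit{Ans}(v)&\leftarrow \mathit{Lt}_0(v)\\
\mathit{Ans}(v)&\leftarrow \mathit{Le}_0(v),\ \mathit{Seen}(v).
\end{aligned}
$$
The last two rules express (i) and (ii). Each step contributes $O(n)$ atoms. ∎

Lemmas 4.2 and 4.3, together with Theorem 3.4, prove part (a) of Theorem 4.1.

### 4.3 Programs without the Marker

Let $Q$ be a query of schema $\tau'\setminus\{\mathbf{rel}\}$ and size $m$ that defines $q_n$.

For $1\le t<2^{B-1}$, let $Y_t\subseteq\{1,\dots,B-1\}$ be the set with $t=\sum_{e\in Y_t}2^{e-1}$, and let $\nu(t):=\min Y_t$. Put $Z_t:=Y_t$ if $\mathbf{rel}=\mathbf{root}$, and $Z_t:=Y_t\cup\{0\}$ otherwise. Let $\mathcal N$ be the set of all $t$ with $|Y_t|=B/2-1$. Then
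$$N:=|\mathcal N|=\binom{B-1}{B/2-1}\ \ge\ \frac{2^{B-1}}{B},$$
and the sets $Z_t$ with $t\in\mathcal N$ are pairwise incomparable under inclusion.

For each $t\in\mathcal N$ we build a tree $T^t$. It has a downward path starting at the root, the *spine*. Each spine node $v$ carries the paths to all its $B$ cells. A prescribed set $A_v$ is obtained by giving every cell with address outside $A_v$ one child labeled $0$. By default, $A_v$ contains all addresses. In the ordered case, children are arranged in the order $a$, $b$, next spine node, $\mathsf{flag}$, $c$. The spine consists of a clock part followed by a data part.

**The clock part.** Let $\operatorname{bin}$ denote the $n$-bit binary representation, and put
$$W_t:=\operatorname{bin}(\nu(t))\ \mathsf{tick}\ \operatorname{bin}(\nu(t-1))\ \mathsf{tick}\ \cdots\ \operatorname{bin}(\nu(1))\ \mathsf{tick}.$$
If $\mathbf{rel}=\mathbf{root}$, the clock part spells $W_t$. Otherwise it spells $\mathsf{top}\,W_{2^{B-1}-1}$, and every tick gets a child labeled $\mathsf{flag}$. The last $t$ ticks are switched on by giving this child a $c$-labeled child (for $\mathbf{leaf}$) or next sibling (for $\mathbf{ls}$).

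**The data part.** This part does not depend on $t$. For $S\subseteq\mathcal N$, the *segment* for $S$ consists of a node labeled $\mathsf{sep}$, followed by these nodes labeled $0$:

1. for each $s\in S$, a node $v$ with $A_v=Z_s$;
2. $2m$ default nodes;
3. for each $s\in\mathcal N$ in increasing order, a node $v_s$ with $A_{v_s}=Z_s$;
4. $2m$ default nodes.

The nodes of items 2–4, with their side branches, form the *zone* of the segment. Those of items 2 and 4, with their side branches, form its *margins*. A *round* is a concatenation of the segments for all $2^N$ sets $S$. The data part consists of $2Nm4^m+1$ rounds and a final node labeled $\mathsf{sep}$.

None of these trees has a clash. For $s<t$, every atom of $T^s$ other than a $\mathbf{rel}$-atom also holds in $T^t$, under the obvious identification of nodes. So the least fixpoints $I_t$ of $Q$ on $T^t$ increase with $t$.

**Lemma 4.4.** *In the segment for $S$, the node $v_t$ belongs to $q_n(T^t)$ iff $t\in S$.*

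*Proof.* Consider the entries of $\nu(t),\nu(t-1),\dots,\nu(1)$ that are at least as large as all earlier entries. These are the elements of $Y_t$, each occurring once. This follows by induction on $t$, since $\nu(t)\notin Y_{t-1}$ and
$$Y_t=\{\nu(t)\}\cup\{e\in Y_{t-1}:e>\nu(t)\}.$$
The stations of $T^t$ are the spine nodes of depth at least $n$. For $\mathbf{rel}=\mathbf{root}$, the first station is the first tick. Otherwise it is the parent of the first tick, and it contributes the element $0$. Hence $X_v=Z_t$ for all spine nodes $v$ of the data part.

Since $A_{v_t}=Z_t$, condition (i) fails at $v_t$. Condition (ii) holds iff an earlier node $u$ of the segment has $A_u\subseteq Z_t$. This happens iff $t\in S$. ∎

Number the spine nodes consecutively downwards, giving $0$ to the first node of the data part. The *level* of any node is the number of the nearest spine node at or above it. Two properties are immediate.

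- **(L1)** Nodes related by a binary relation other than $\mathbf{desc}$ have levels differing by at most $1$.
- **(L2)** If $u$ has a smaller level than $w$, then $\mathbf{desc}(w,u)$ fails, and $\mathbf{desc}(u,w)$ holds iff $u$ is on the spine.

A *cut* is a pair $(r,D)$, where $r$ is a rule of $Q$ and $D$ a set of its variables, such that every body atom with one variable inside $D$ and one outside has the form $\mathbf{desc}(x,y)$ with $x\in D$. We call these atoms *crossing*. There are at most $m4^m$ cuts. For $t\in\mathcal N$ and a level $\ell$, define two sets of cuts.

- $(r,D)\in F^t_\ell$ if $D$ can be mapped to levels $\le\ell$ so that all body atoms on $D$ hold in $I_t$ and the first variable of every crossing atom is on the spine.
- $(r,D)\in G^t_\ell$ if the variables outside $D$ can be mapped to levels $\ge\ell$ so that all body atoms on these variables hold in $I_t$.

For fixed $t$, the sets $F^t_\ell$ increase with $\ell$ and the sets $G^t_\ell$ decrease. Together they change at most $2m4^m$ times. By the choice of the number of rounds, there is a round on whose levels $F^t_\ell$ and $G^t_\ell$ are independent of $\ell$, for every $t\in\mathcal N$. Fix such a round.

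Any two zones induce isomorphic substructures of $T^t$. The natural isomorphism preserves the spine, shifts levels by a constant, and does not depend on $t$.

**Lemma 4.5.** *Let $\iota$ be the isomorphism between two zones of the fixed round, and let $t\in\mathcal N$. If $I_t$ agrees under $\iota$ on their margins, then it agrees under $\iota$ on the entire zones.*

*Proof.* By symmetry it suffices to show that $P(u)\in I_t$ implies $P(\iota u)\in I_t$ for all $u$ in the first zone. We use induction on the stage at which $P(u)$ is derived, and may assume that $u$ is outside the margins.

Let $P(u)$ be derived by a rule $r$ and a valuation $\beta$. The rule has at most $2m-1$ variables besides its head variable. So $\beta$ misses some level $\gamma$ of the upper margin and some level $\delta$ of the lower margin. Partition the variables into $D$, $C$, and $E$, according to whether their level is less than $\gamma$, between $\gamma$ and $\delta$, or greater than $\delta$. The head variable is in $C$.

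By (L1) and (L2), every atom joining two of these parts is a $\mathbf{desc}$-atom that leads from the earlier part to the later one, and $\beta$ maps its first variable to the spine. Thus
$$(r,D)\in F^t_\gamma\quad\text{and}\quad(r,D\cup C)\in G^t_\delta.$$
Let $\gamma'$ and $\delta'$ be the corresponding levels of the second zone. By the choice of the round, $(r,D)\in F^t_{\gamma'}$ and $(r,D\cup C)\in G^t_{\delta'}$. Define a valuation $\beta'$ by using witnesses for these two memberships on $D$ and $E$, and $\iota\circ\beta$ on $C$.

The atoms within $D$ and within $E$ hold under $\beta'$. The extensional atoms within $C$ hold because $\iota$ is an isomorphism, and the intensional ones hold by the induction hypothesis. An atom joining two parts has its first variable on the spine, at a smaller level than its second variable, so it holds by (L2). Since $I_t$ is closed under $r$, it contains $P(\iota u)$. ∎

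*Proof of Theorem 4.1(b).* A level in the data part has at most $1+(4B-4)+2B<6B$ nodes. The margins of a zone comprise $4m$ levels, so they admit at most $24m^2B$ intensional facts. For each such fact, note the least $t\in\mathcal N$ for which it belongs to $I_t$, or $\infty$ if there is none. Call the resulting table the *history* of the zone. As the $I_t$ increase, the history determines every $I_t$ on the margins.

Suppose that the segments for $S$ and $S'$ in the fixed round have zones with equal histories. By Lemma 4.5, $Q$ selects corresponding nodes of the two zones in every $T^t$. By Lemma 4.4, $S=S'$. So there are $2^N$ different histories, and
$$2^N\ \le\ (N+1)^{24m^2B}\ \le\ 2^{24m^2B^2}.$$
Hence $m^2\ge N/(24B^2)\ge 2^B/(48B^3)$. For $n\ge2$ this gives $m\ge2^{2^{n-1}-2n-2}$. ∎

Combining Theorems 3.4 and 4.1, we obtain the exact order of the second exponent.

**Corollary 4.6.** *Let $\mathbf{rel}$ be a marker. Consider the queries of schema $\tau'$ and size at most $m$, on ordered or on unordered $\Sigma$-labeled trees, that can be expressed without $\mathbf{rel}$. The worst-case size of a smallest equivalent query of schema $\tau'\setminus\{\mathbf{rel}\}$ is $2^{2^{\Theta(m)}}$.* ⌟

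## 5 The Descendant and Sibling Relations

The second exponent depends on the presence of $\mathbf{desc}$.

**Proposition 5.1.** *Let $\mathbf{rel}$ be a marker and let $\tau:=\tau'\setminus\{\mathbf{desc},\mathbf{rel}\}$.*

*(a) Every $\tau$-preserved query of schema $\tau\cup\{\mathbf{rel}\}$ and size $m$ is equivalent to a query of schema $\tau$ and size $2^{m^{O(1)}}$.*

*(b) There are $\tau$-preserved queries of schema $\tau\cup\{\mathbf{rel}\}$ and size $O(n)$ whose equivalent queries of schema $\tau$ all have size $2^{\Omega(n)}$.*

*Proof.* (a) By Lemma 3.3, it suffices to find an equivalent local query of polynomial size.

For ordered trees, Gottlob and Koch [10] translate every $\mathbf{desc}$-free program in polynomial time into tree-marking normal form. In this form, a body consists of unary atoms on the head variable, or of one $\mathbf{fc}$- or $\mathbf{ns}$-atom incident with the head variable and one unary atom on its other end. Such rules become local when the unary extensional predicates are replaced by intensional copies.

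For unordered trees, give the variables of each $\mathbf{sib}$-atom a new common parent variable. Repeatedly identify two variables that are parents of a common variable. Delete the rule if this creates a directed cycle of $\mathbf{child}$-atoms or an atom $\mathbf{sib}(x,x)$. Otherwise the $\mathbf{child}$-atoms form a forest, and $\mathbf{sib}$-atoms only join children of one variable. Local rules evaluate this forest star by star towards the head variable. The satisfiability of each other component is propagated to all nodes along child edges.

(b) Select all nodes if there is a clash. Otherwise select the ready nodes with at least $2^n$ proper ancestors that are labeled $0$ or are ticks that are on. The first paragraph of the proof of Lemma 4.2 shows that this query is $\tau_b$-preserved. A counter that stops at $2^n$, implemented as in Step 1 of Lemma 4.3, defines it with $O(n)$ atoms.

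Suppose that a query of schema $\tau$ and size $m$ is equivalent to it. For $1\le t\le2^n$, take a path that starts with $t$ ticks if $\mathbf{rel}=\mathbf{root}$. Otherwise let it start with $\mathsf{top}$ and $2^n$ flagged ticks, of which the last $t$ are on. Continue the path with $2m$ nodes labeled $1$ and $2^n$ nodes labeled $0$. The least fixpoints increase with $t$, and exactly the last $t$ nodes of the path are selected.

Thus each step from $t$ to $t+1$ produces a new fact at a $0$-node. Consider the first one to be derived. The connected component of the rule body that contains the head variable has at most $2m$ variables, so it is mapped entirely to $1$-nodes and $0$-nodes. Hence either a new fact appears at a $1$-node in this step, or some other component of a rule body becomes satisfiable for the first time. The former happens in at most $2m^2$ steps and the latter in at most $m$ steps. So $2m^2+m\ge2^n-1$. ∎

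Besides the markers, [8] shows that $\mathbf{sib}$ is needed for full expressive power on unordered trees. Omitting it costs at most one exponential, even in the presence of $\mathbf{desc}$.

**Proposition 5.2.** *On unordered trees, let $\tau:=\tau'\setminus\{\mathbf{sib}\}$. Every $\tau$-preserved query of schema $\tau'$ and size $m$ is equivalent to a query of schema $\tau$ and size $2^{O(m\log m)}$.*

*Proof.* Take the local query $L$ from Lemma 3.1, with at most $k$ variables per rule. Delete its $\mathbf{sib}$-atoms to obtain $L'$. Clearly $L(T)\subseteq L'(T)$.

Form $T^*$ from $T$ by replacing, bottom-up, the subtree of each non-root node by $k$ copies. Every fact that $L'$ derives at a node of $T$ is derived by $L$ at all copies of that node in $T^*$. This follows by induction on derivations, because the non-centre variables of a local rule can be sent to pairwise distinct copies, with a prescribed image for the head variable. The projection from $T^*$ to $T$ is a $\tau$-homomorphism, so preservation gives $L'(T)\subseteq L(T)$. ∎

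## References

[1] S. J. Berkowitz, *On some relationships between monotone and non-monotone circuit complexity*, Technical report, University of Toronto, 1982.

[2] H. Björklund, W. Martens, and T. Schwentick, *Optimizing conjunctive queries over trees using schema information*, Proc. MFCS 2008, pp. 132–143.

[3] S. Cosmadakis, H. Gaifman, P. Kanellakis, and M. Y. Vardi, *Decidable optimization problems for database logic programs*, Proc. STOC 1988, pp. 477–490.

[4] A. Dawar, M. Grohe, S. Kreutzer, and N. Schweikardt, *Model theory makes formulas large*, Proc. ICALP 2007.

[5] N. Dershowitz and Z. Manna, *Proving termination with multiset orderings*, Comm. ACM **22** (1979), no. 8, 465–476.

[6] T. Feder and M. Y. Vardi, *Homomorphism closed vs. existential positive*, Proc. LICS 2003.

[7] A. Frochaux, M. Grohe, and N. Schweikardt, *Monadic datalog containment on trees*, Proc. AMW 2014. Full version: arXiv:1404.0606.

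[8] A. Frochaux and N. Schweikardt, *A note on monadic datalog on unranked trees*, arXiv:1310.1316, 2013.

[9] A. Frochaux and N. Schweikardt, *Monadic datalog containment on trees using the descendant-axis*, Proc. AMW 2016. Full version: arXiv:1608.06130.

[10] G. Gottlob and C. Koch, *Monadic datalog and the expressive power of languages for web information extraction*, J. ACM **51** (2004), no. 1, 74–113.

[11] G. Gottlob, C. Koch, and K. Schulz, *Conjunctive queries over trees*, J. ACM **53** (2006), no. 2, 238–272.

[12] M. Grohe and N. Schweikardt, *Comparing the succinctness of monadic query languages over finite trees*, RAIRO Theor. Inform. Appl. **38** (2004), no. 4, 343–373.

[13] M. Y. Vardi, *Reasoning about the past with two-way automata*, Proc. ICALP 1998, pp. 628–641.
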